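# The value of time order for density estimation in an AR(1) model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Plug-in estimators of the stationary density of an AR(1) process are root-$n$ consistent in $L_1$. They are built from residuals and hence need the time order of the observations. We determine how much of this order is necessary. Let the autoregression parameter range over $[a,b]\subset(0,1)$, and let the innovation density have mean zero, variance at most $\sigma^2$ and Fisher information at most $J$, where $\sigma^2J>1$. If all $n$ values are observed, but only the first $\nu$ carry their time index, then the minimax $L_1$-risk is of exact order
$$n^{-1/2}(1+\log q)^{-1/12}\exp\sqrt{\tfrac16\log(1/a)\log q},\qquad q=n/\max\{\nu,1\}.$$
Thus the root-$n$ rate is uniformly attainable if and only if the ordered part is a non-vanishing fraction of the sample. Every sequence of estimators that ignores the order fails to be root-$n$ consistent at some fixed innovation density. We also find the exact minimax order for kernel estimators with non-random kernels. They are not optimal even among estimators that ignore the order.

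**MSC2020 subject classifications:** Primary 62G07, 62C20; secondary 62M10.

**Keywords and phrases:** Minimax rate, order statistics, plug-in estimator, block thresholding.

## 1. Introduction

Suppose we observe $X_1,\dots,X_n$ from the stationary solution of
$$X_t=\varrho X_{t-1}+\varepsilon_t,\qquad t\in\mathbb Z,$$
where $0<\varrho<1$ and the innovations $\varepsilon_t$ are i.i.d. with density $f$, mean zero and finite variance. The object to be estimated is the density $g=g_{\varrho,f}$ of $X_t$, and the loss is the $L_1$-norm $\|\cdot\|_1$. With $\varphi_h(t)=\int e^{\mathrm itx}h(x)\,dx$ denoting the Fourier transform of $h$, we have
$$\varphi_g(t)=\prod_{j=0}^\infty\varphi_f(\varrho^jt).\tag{1.1}$$

Schick and Wefelmeyer [14] estimate $g$ by iterating the plug-in step
$$\hat g_{k+1}(x)=\int\hat f(x-\hat\varrho y)\hat g_k(y)\,dy,$$
where $\hat f$ is based on the residuals $X_i-\hat\varrho X_{i-1}$. For $f$ with finite Fisher information they obtain root-$n$ consistency in $L_1$, and efficiency for suitable $\hat f$ and $\hat\varrho$. Related root-$n$ results are in [11, 13, 17].

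The model helps in two ways. It links each observation to its predecessor. It also forces $g$ to have the special form (1.1), which makes $g$ infinitely differentiable. The second fact can be used by an estimator that sees only the order statistics. Kernel estimators are of this type; see [7, 16, 18] for their behavior in linear processes. It is shown in [12] that they reach nearly parametric rates if $f$ has bounded variation. This suggests a question. *Could an estimator that makes full use of (1.1) be root-$n$ consistent without the time order? If not, how much of the order is needed?*

We answer this for parameter sets on which $\varrho$ is bounded away from 0 and 1, and the variance and Fisher information of $f$ are bounded. We reveal the time indices of the first $\nu$ observations and hide the others. Theorem 2.1 gives the minimax risk up to constant factors, simultaneously for all $n$ and $\nu$. The case $\nu=n$ is a uniform version of the known root-$n$ consistency. The case $\nu=0$ covers all symmetric functions of the data, among them histograms, wavelet estimators and kernel estimators with leave-one-out cross-validation. Theorem 2.2 shows that such estimators already fail at a fixed innovation density. Theorem 2.3 identifies the best "nearly parametric" rate for non-random kernels. We know of no earlier lower bound in this model that exceeds the parametric order.

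## 2. Results

Fix $0<a\le b<1$ and positive numbers $\sigma$ and $J$ with $\sigma^2J>1$. We make the following assumptions.

**(A1)** The parameter $\varrho$ lies in $[a,b]$.

**(A2)** The density $f$ lies in the set $\mathcal F$ of absolutely continuous densities with mean zero, variance at most $\sigma^2$, and $J_f=\int(f')^2/f\le J$.

Put $\Theta=[a,b]\times\mathcal F$. The choice $a=b$ means that $\varrho$ is known. The condition $\sigma^2J>1$ only excludes trivial cases, since otherwise $\mathcal F$ is empty or consists of one normal density. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $a,b,\sigma,J$.

For $0\le\nu\le n$, let $\mathcal E_{n,\nu}$ be the set of $L_1$-valued estimators that are invariant under permutations of $X_{\nu+1},\dots,X_n$. Members of $\mathcal E_{n,0}$ are called *symmetric*. For $q\ge1$ define
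$$\Lambda(q)=(1+\log q)^{-1/12}\exp\sqrt{\tfrac16\log(1/a)\log q},$$
$$\bar\Lambda(q)=(1+\log q)^{-1/8}\exp\sqrt{\tfrac14\log(1/a)\log q}.$$
Both functions are bounded away from zero. They grow faster than every power of $\log q$ and more slowly than every power of $q$.

Our estimator works separately on the frequency blocks $[k-1,k+1]$, $k\in\mathbb Z$, with the norms
$$\|u\|_{(k)}^2=\int_{k-1}^{k+1}\big(|u(t)|^2+|u'(t)|^2\big)\,dt.$$
On each block it chooses between two estimators of $\varphi_g$. The first uses all observations but no order,
$$\hat\varphi(t)=\frac1n\sum_{i=1}^ne^{\mathrm itX_i}\mathbf 1[|X_i|\le\sqrt n].$$

The second is a Fourier version of the iterated plug-in estimator of [14], computed from $X_1,\dots,X_\nu$. Let $\hat\varrho$ be the least squares estimator based on these observations, projected onto $[a,b]$, and let $\hat\varepsilon_i=X_i-\hat\varrho X_{i-1}$. On block $k\ge1$ we use $d=d_k=\lceil\log(k+1)/\log(1/b)\rceil$ iterations. If $k\ge2$ and $k^{11}\le\nu$, put
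$$\hat\psi_j(t)=\frac1{\nu-2}\sum_{i=2}^{\nu-1}e^{\mathrm it\hat\varrho^j\hat\varepsilon_i}\quad(0\le j<d),\qquad \hat\psi_d(t)=\frac1{\nu-2}\sum_{i=2}^{\nu-1}e^{\mathrm it\hat\varrho^dX_i},$$
and $\tilde\varphi_k=\hat\psi_0\cdots\hat\psi_d$. If $k^{11}>\nu$, put $\tilde\varphi_k=0$.

Now set
$$q=\frac n{\max\{\nu,1\}},\qquad N=\lceil\Lambda(q)^2\rceil,\qquad \tau_k=n^{-1/2}(k/N)^{3/4}.$$
For $k\ge0$ let $u_k=\tilde\varphi_k$ if $k>N$ and $\|\hat\varphi-\tilde\varphi_k\|_{(k)}\le\tau_k$, and let $u_k=\hat\varphi$ otherwise. Let $u_{-k}(t)=\overline{u_k(-t)}$. Only finitely many $u_k$ are non-zero, because $\|\hat\varphi\|_{(k)}$ is bounded in $k$ and $\tau_k\to\infty$. With $\chi(t)=(1-|t|)_+$, define
$$\hat g_{n,\nu}(x)=\frac1{2\pi}\int e^{-\mathrm itx}\sum_{k\in\mathbb Z}\chi(t-k)u_k(t)\,dt.$$
This estimator belongs to $\mathcal E_{n,\nu}$. It uses $a$ and $b$, but not $\sigma$ or $J$. For thresholding in blocks see [8], and for thresholds that increase with the frequency see [4].

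**Theorem 2.1.** *For all $n\ge1$ and $0\le\nu\le n$, with $q=n/\max\{\nu,1\}$,*
$$c\,n^{-1/2}\Lambda(q)\le\inf_{\hat g\in\mathcal E_{n,\nu}}\ \sup_{(\varrho,f)\in\Theta}E\|\hat g-g\|_1\le C\,n^{-1/2}\Lambda(q).$$
*The upper bound is achieved by $\hat g_{n,\nu}$. The lower bound remains true if $\varrho=a$ is known.*

We prove this in Section 6. In particular, the minimax risk along a sequence $\nu_n$ is $O(n^{-1/2})$ if and only if $\liminf\nu_n/n>0$.

The results of [14] concern a fixed $f$, whereas the least favorable density in Theorem 2.1 may change with $n$. The next theorem, proved in Section 7, shows that the failure of symmetric estimators is not caused by this difference.

**Theorem 2.2.** *Fix $\varrho$ and $\gamma$ in $(0,1)$. For every sequence of symmetric estimators $\hat g_n$ there is an $f$ in $\mathcal F$ such that*
$$\limsup_{n\to\infty}P_{\varrho,f}\Big(n^{1/2}\|\hat g_n-g\|_1>\exp\Big(\gamma\sqrt{\tfrac16\log(1/\varrho)\log n}\Big)\Big)=1.$$

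Finally, consider $\hat g_K(x)=n^{-1}\sum_{i=1}^nK(x-X_i)$ for a non-random integrable function $K$, which may depend on $n$ and $\Theta$. This includes all deterministic bandwidths and integrable kernels of any order.

**Theorem 2.3.** *For all sufficiently large $n$,*
$$c\,n^{-1/2}\bar\Lambda(n)\le\inf_{K\in L_1}\ \sup_{(\varrho,f)\in\Theta}E\|\hat g_K-g\|_1\le C\,n^{-1/2}\bar\Lambda(n).$$

The proof is in Section 8. Since $\bar\Lambda(n)/\Lambda(n)\to\infty$, these estimators are not rate optimal among symmetric estimators. A gap between linear and nonlinear estimators is familiar from Besov classes [5].

Here is an informal explanation of the constants. Write $\ell=\log(1/\varrho)$. At frequency $e^{\ell m}$, the product (1.1) has about $m$ small factors, one from each band $[e^{\ell j},e^{\ell(j+1)})$. These bands share the Fisher information. For $\varphi_g$ to be as large as possible on a whole band, $|\varphi_f(t)|^2$ should be of order $t^{-3}/m$. Then
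$$-\log|\varphi_g(e^{\ell m})|^2=\tfrac32\ell m^2+m\log m+O(m).$$
Equating this to $\log q$ gives $e^{\ell m}\asymp\Lambda(q)^2$ when $\varrho=a$. This is the number of coefficients that must be estimated, each with variance $1/n$. A non-random kernel must also guard against isolated frequencies, where $|\varphi_f(t)|^2$ can be of order $t^{-2}/m$. This replaces $3/2$ by $1$ and leads to $\bar\Lambda$.

## 3. Auxiliary lemmas

In this section $(\varrho,f)\in\Theta$, and we continue to write $\ell=\log(1/\varrho)$. By the Cauchy–Schwarz inequality, $\sup f\le\|f'\|_1\le J^{1/2}$ and $\int(1+|x|)|f'(x)|\,dx\le C$. We often use the elementary bound
$$\sup_{|t-k|\le1}|u(t)|\le2\|u\|_{(k)}.\tag{3.1}$$

**Lemma 3.1.** *If $h\in L_2$ has Fourier transform $\sum_k\chi(t-k)v_k(t)$, then $\|h\|_1^2\le C\sum_k\|v_k\|_{(k)}^2$.*

*Proof.* As in Lemma 3.2 of [14], $\|h\|_1^2\le\pi\int(1+x^2)|h(x)|^2dx$. By Plancherel's identity the right side equals $\frac12\int(|\varphi_h|^2+|\varphi_h'|^2)$. Both $\chi$ and $\chi'$ are bounded by one, and at almost every $t$ only two summands contribute. □

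**Lemma 3.2.** *We have $\sum_{k\in\mathbb Z}\sup_{|t-k|\le1}|t\varphi_f(t)|^2\le C$.*

*Proof.* Let $F_j(t)=\int_0^1e^{\mathrm itx}f'(j+x)\,dx$, so that $|t\varphi_f(t)|\le\sum_{j\in\mathbb Z}|F_j(t)|$. Put $s_j=\sup_{[j,j+1]}f$ and $J_j=\int_j^{j+1}(f')^2/f$. By (3.1) and Plancherel's identity,
$$\sum_k\sup_{|t-k|\le1}|F_j(t)|^2\le C\int_j^{j+1}(f')^2\le Cs_jJ_j.$$
By Minkowski's inequality, the sum in the lemma is at most $C(\sum_j\sqrt{s_jJ_j})^2\le CJ\sum_js_j$. Finally, $\sum_js_j\le1+\|f'\|_1$. □

We now introduce an envelope for the product (1.1). For real $t\ge1$ and integers $k\ge1$, let $m(t)=\lfloor\ell^{-1}\log t\rfloor$ and
$$w(t)=t^{-4}+\sup_{|s-t|\le2}|\varphi_f(s)|^2,\qquad W(t)=\prod_{j=0}^{m(t)-1}w(\varrho^jt),\qquad W_k=\inf_{k\le t\le k+1}W(t).$$
Given $k$ and $d=d_k$, let $\psi_j(t)=\varphi_f(\varrho^jt)$ for $j<d$ and $\psi_d(t)=\varphi_g(\varrho^dt)$. Then $\varphi_g=\psi_0\cdots\psi_d$.

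**Lemma 3.3.** *There is a constant $A$ such that, for all $k\ge1$,*
$$\|\varphi_g\|_{(k)}^2\le(k+1)^AW_k,$$
*and such that $\Delta=\sum_{j=0}^d\|v_j-\psi_j\|_{(k)}\le k^{-2}$ implies*
$$\|v_0\cdots v_d-\varphi_g\|_{(k)}^2\le(k+1)^AW_k\Delta^2.$$

*Proof.* Fix $t\in[k,k+1]$ and note that $m(t)\le d$. Let $\alpha_j=w(\varrho^jt)^{1/2}$ for $j<m(t)$, and $\alpha_j=1$ for $m(t)\le j\le d$. Then $\alpha_j\ge(k+1)^{-2}$ and $\prod_j\alpha_j=W(t)^{1/2}$. On $[k-1,k+1]$ we have $|\psi_j|\le\alpha_j$ and, by (3.1), $|v_j|\le\alpha_j+2k^{-2}\le9\alpha_j$. Moreover, $\|\psi_j\|_{(k)}$ and $\|v_j\|_{(k)}$ are at most $C$.

For any functions $y_j$ on this block, the product rule gives
$$\Big\|\prod_jy_j\Big\|_{(k)}\le\sum_i\|y_i\|_{(k)}\prod_{j\ne i}\sup|y_j|.$$
Hence $\|\varphi_g\|_{(k)}\le C(d+1)(k+1)^2W(t)^{1/2}$. Applying the same rule and (3.1) to each term of
$$v_0\cdots v_d-\varphi_g=\sum_j(v_j-\psi_j)\prod_{i<j}v_i\prod_{i>j}\psi_i,$$
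we bound the norm of this difference by $C(d+1)9^d(k+1)^4W(t)^{1/2}\Delta$. Now use $d\le C\log(k+1)$ and take the infimum over $t$. □

The next lemma counts the blocks on which the envelope is large. It is the source of both rates.

**Lemma 3.4.** *Let $B>0$, $q\ge1$ and $S=\{k\ge1:(k+1)^BW_k\ge1/q\}$. Then, with constants that also depend on $B$,*
$$\#\{k\in S:k\ge T\}\le C\Lambda(q)^6T^{-2},\qquad T\ge1,\tag{3.2}$$
$$S\subset[1,C\bar\Lambda(q)^2].\tag{3.3}$$

*Proof.* Let $I_j=[e^{\ell j},e^{\ell(j+1)})$ and
$$\beta_j=\sup_{t\in I_j}t^2w(t)+\int_{I_j}t^2w(t)\,dt,\qquad j\ge0.$$
Lemma 3.2 gives $\sum_{k\ge1}\sup_{[k,k+1]}t^2w(t)\le C$. Each of these unit intervals meets a bounded number of the $I_j$. Therefore $\sum_j\beta_j\le C$, and the arithmetic-geometric mean inequality yields $\beta_1\cdots\beta_m\le(C/m)^m$.

Let $E_m=\{t\in I_m:(2t)^BW(t)\ge1/q\}$, and write $|E_m|$ for its Lebesgue measure. The union of these sets contains $[k,k+1)$ for every $k\in S$. Suppose that $m\ge1$ and $E_m$ is not empty. Put $v=\min\{m,\ell^{-1}\log^+|E_m|\}$, so that $|E_m|\le Ce^{\ell v}$. We claim that
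$$\inf_{E_m}W\le\prod_{j=0}^{m-1}\beta_{m-j}\,e^{-2\ell(m-j)}\,e^{-\ell(v-j)_+}.\tag{3.4}$$
For $v=0$ this follows from $\varrho^jE_m\subset I_{m-j}$. For $v>0$ we have $|E_m|\ge e^{\ell v}$, and the average of $w(\varrho^jt)$ over $E_m$ is at most
$$\beta_{m-j}e^{-2\ell(m-j)}\min\{1,e^{\ell j}/|E_m|\}.$$
By Jensen's inequality, the geometric mean of $W$ over $E_m$ is at most the product of these averages. This proves (3.4).

The left side of (3.4) is at least $q^{-1}e^{-Cm}$, and $\sum_{j<m}(v-j)_+\ge v^2/2$. With $L=1+\log q$ we obtain
$$\ell(m^2+v^2/2)+m\log m\le L+Cm.\tag{3.5}$$

Set $M=(2L/(3\ell))^{1/2}$ and $M_*=M-(\log M)/(3\ell)$. By (3.5), $m\le CM$. Suppose first that $m>M_*$. Then
$$m\log m\ge M\log M-CM.$$
This is trivial for $M<1$, and for $M\ge1$ it follows from $m\log m\ge M\log M+(1+\log M)(m-M)$. We also have $m^2+v^2/2\ge M(2m+v)-3M^2/2$. Substituting both bounds into (3.5) and dividing by $\ell M$, we find
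$$2m+v\le3M_*+C.$$
For $m\le M_*$ this holds because $v\le m$. Since $e^{\ell M_*}=M^{-1/3}\exp\sqrt{2\ell L/3}\le C\Lambda(q)^2$, it follows that
$$|E_m|\le C\Lambda(q)^6e^{-2\ell m}.$$
This is also true for $m=0$. Summing over the $m$ with $e^{\ell(m+1)}>T$ gives (3.2).

For (3.3), drop $v$ from (3.5) and repeat the argument with $M=(L/\ell)^{1/2}$, $M_*=M-(\log M)/(2\ell)$ and $m^2\ge2Mm-M^2$. The result is $m\le M_*+C$, and now $e^{\ell M_*}\le C\bar\Lambda(q)^2$. □

**Lemma 3.5.** *Let $r$ be a measurable complex function with $|r(x)|\le1+|x|$, and let $S_n=\sum_{i=1}^n(r(X_i)-Er(X_0))$. Then $E|S_n|^2\le Cn$. If also $|r|\le\sqrt n$, then $E|S_n|^4\le Cn^2$. Moreover, the strong mixing coefficient of the process at lag $j$ is at most $C\varrho^j$.*

*Proof.* For all real $s$ we have $\int(1+|y|)|f(y-s)-f(y)|\,dy\le C|s|$. For $|s|\le1$ this follows from the bound on $\int(1+|y|)|f'(y)|\,dy$, and for $|s|>1$ from the triangle inequality. Let $r_j(x)=E(r(X_j)\mid X_0=x)-Er(X_0)$. Integrating first over $\varepsilon_j$, we obtain $|r_j(x)-r_j(0)|\le C\varrho^j|x|$ for $j\ge1$. Since $Er_j(X_0)=0$,
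$$|r_j(x)|\le C\varrho^j(1+|x|),\qquad j\ge0.\tag{3.6}$$
The mixing bound follows from (3.6) for $|r|\le1$ and the Markov property.

Write $S_n=\sum_{j\ge0}\sum_{i=1}^nD_{ij}$ with $D_{ij}=r_j(X_{i-j})-r_{j+1}(X_{i-j-1})$. For fixed $j$ these are martingale differences. Hence $E|\sum_iD_{ij}|^2\le Cn\varrho^{2j}$, and Minkowski's inequality gives the second moment bound.

Now let $|r|\le\sqrt n$. By Burkholder's inequality [1], the $L_4(P)$-norm of $\sum_iD_{ij}$ is at most $C(T_j+T_{j+1})$, where $T_j^4=E(\sum_i|r_j(X_i)|^2)^2$. From (3.6) and $|r_j|\le2\sqrt n$ we get
$$|r_j(X_i)|\le C\varrho^j+C\sum_{l\ge0}\min\{\varrho^{j+l}|\varepsilon_{i-l}|,\sqrt n\}.$$
For $0<s\le1$, independence gives
$$E\Big(\sum_{i=1}^n\min\{s^2\varepsilon_i^2,n\}\Big)^2\le n^2s^4\sigma^4+n^2s^2\sigma^2\le Cn^2s^2.$$
Minkowski's inequality now yields $T_j\le C\varrho^{j/2}\sqrt n$, which is summable in $j$. □

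## 4. Behavior of the shuffled sample

Let $G$ be the law with density $g$. Let $Q_n$ be the law of $(X_1,\dots,X_n)$ after an independent uniform random permutation. We write $D$ for Kullback–Leibler divergence and $I$ for mutual information.

Occupation measures of Markov chains and of i.i.d. sequences are compared in total variation in [3], for chains that are close to stationarity after one step. Shuffled independent observations are treated in [9]. We need a divergence bound that is uniform over the densities used in our lower bounds, and we prove it directly.

**Lemma 4.1.** *Let $(\varrho,f)\in\Theta$ and $B^{-1}e^{-|x|}\le f(x)\le Be^{-|x|}$ for all $x$. Then, with constants that also depend on $B$,*
$$ce^{-|x|}\le g(x)\le Ce^{-|x|},\qquad I(X_0;X_1)\le C,\qquad \sup_nD(Q_n\|G^n)\le C.$$

*Proof.* By Jensen's inequality, $Ee^{\varrho|X_0|}\le\prod_{j\ge0}(Ee^{\varrho|\varepsilon_0|})^{\varrho^j}\le C$. The bounds on $g(x)=Ef(x-\varrho X_0)$ follow. The transition density with respect to $G$ is $\kappa(x,y)=f(y-\varrho x)/g(y)\le Ce^{\varrho|x|}$. Thus
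$$\iint\kappa^2\,dG\,dG=E\kappa(X_0,X_1)\le C,\tag{4.1}$$
and $I(X_0;X_1)=E\log\kappa(X_0,X_1)\le C$.

Let $n\ge2$ and let $(Y_1,\dots,Y_n)$ have law $Q_n$. The chain rule and exchangeability give
$$D(Q_n\|G^n)=\sum_{j=2}^nI(Y_j;Y_1,\dots,Y_{j-1})\le nI(Y_n;Y_1,\dots,Y_{n-1})\le nD(Q_n\|Q_{n-1}\times G).\tag{4.2}$$
The last step holds because mutual information is the smallest divergence from a product measure.

The density of $Q_n$ with respect to $G^n$ is
$$L_n(y_1,\dots,y_n)=\frac1{n!}\sum_\pi\prod_{i=1}^{n-1}\kappa(y_{\pi(i)},y_{\pi(i+1)}).$$
Let $Z$ have law $G$ and be independent of the process. Put $\Gamma(x,z,y)=\kappa(x,z)\kappa(z,y)/\kappa(x,y)$ and
$$T=\frac1n\Big(\kappa(Z,X_1)+\sum_{i=1}^{n-2}\Gamma(X_i,Z,X_{i+1})+\kappa(X_{n-1},Z)\Big).$$
Given that the shuffled version of $X_1,\dots,X_{n-1}$ equals $y$, each time order has probability proportional to its term in $L_{n-1}(y)$. Every ordering of $n$ points arises exactly once by inserting the last point into an ordering of the others. Hence $L_n(y,z)/L_{n-1}(y)$ is the conditional expectation of $T$ given $y$ and $Z=z$. Bounding the divergence by the $\chi^2$-divergence and using Jensen's inequality, we get
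$$D(Q_n\|Q_{n-1}\times G)\le E(T-1)^2.\tag{4.3}$$

Given $Z$, each of the $n$ summands in $T$ has mean one. The two end terms have bounded second moments by (4.1). For the others, choose $s>2$ with $(s-1)b(2-b)<1$. A change of measure gives
$$E\Gamma(X_0,Z,X_1)^s=E\Gamma(X_0,X_1,X_2)^{s-1}.$$
Since $X_2-\varrho X_0=\varepsilon_2+\varrho\varepsilon_1-\varrho(1-\varrho)X_0$, we have
$$\Gamma(X_0,X_1,X_2)=\frac{f(\varepsilon_1)f(\varepsilon_2)}{g(X_1)f(X_2-\varrho X_0)}\le C\exp\big(\varrho(2-\varrho)|X_0|+\varrho|\varepsilon_1|\big).$$
Thus $E\Gamma(X_0,Z,X_1)^s\le C$.

Davydov's inequality [2] bounds the covariance of two variables by a constant times $\alpha^{1-2/s}$ times their $L_s$-norms, where $\alpha$ is their strong mixing coefficient. We apply it given $Z$, use Lemma 3.5, and integrate over $Z$. The covariances of the terms $\Gamma(X_i,Z,X_{i+1})$ then decay geometrically, so $E(T-1)^2\le C/n$. Now use (4.2) and (4.3). □

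## 5. A linear family of stationary densities

In this section $\varrho=a$. The map $f\mapsto g_{\varrho,f}$ is nonlinear, but we show that its range contains large cubes.

Choose an integer $p\ge3$ with $(p+9)/(p-2)<\sigma^2J$. Let $f_*$ be the density with Fourier transform
$$\varphi_*(t)=(1+t^2)^{-1}(1+t^2/9)^{-p}.$$
It is the convolution of $e^{-|x|}/2$ with the law of the difference of two independent gamma variables with shape $p$ and rate 3. Hence $ce^{-|x|}\le f_*(x)\le Ce^{-|x|}$, and the variance of $f_*$ is $2(p+9)/9$. Each gamma density has Fisher information $9/(p-2)$. Stam's inequality $1/J_{f_1*f_2}\ge1/J_{f_1}+1/J_{f_2}$, see [15], gives $J_{f_*}\le9/(2(p-2))$.

Multiplying the observations by $s$ replaces $(\sigma^2,J)$ by $(s^2\sigma^2,J/s^2)$. It changes neither $L_1$-distances nor our classes of estimators. For all lower bounds we may therefore assume that $f_*$ has variance strictly less than $\sigma^2$, and that $J_{f_*}<J$.

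We first roughen $f_*$. For $0<\lambda\le1/4$ put
$$H_\lambda(m)=\Big(\frac34+\lambda\Big)\ell m^2+\frac m2\log\frac1\lambda.$$
The constants below do not depend on $\lambda$.

**Lemma 5.1.** *There are even densities $f_\lambda$, $0<\lambda\le1/4$, with $f_*/2\le f_\lambda\le2f_*$, variance at most $\sigma^2-c$ and Fisher information at most $J-c$, such that $g_\lambda=g_{\varrho,f_\lambda}$ has the following property. The function $1/\varphi_{g_\lambda}$ extends analytically to the strip $|\operatorname{Im}z|\le2$, and there*
$$|1/\varphi_{g_\lambda}(z)|\le\exp(H_\lambda(j)+Cj)\qquad\text{if }|z|\le e^{\ell j},\quad j=1,2,\dots\tag{5.1}$$

*Proof.* Let $\beta=p+1/4-\lambda$ and $R=R_0\lambda^{-1/(4p+1)}$, with $R_0\ge4$ to be chosen. Define
$$\Phi(z)=\varphi_*(z)(1+z^2/R^2)^\beta,\qquad U=\Phi-\varphi_*.$$
In the strip, $\operatorname{Re}(1+z^2/R^2)\ge1/2+|z|^2/R^2$, so the power is analytic. The only singularities of $U$ in the strip are simple poles at $\pm\mathrm i$, with residues $O(R^{-2})$. On the lines $\operatorname{Im}z\in\{0,\pm1/2,\pm2\}$ we have, with constants independent of $R_0$,
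$$|U(z)|\le\begin{cases}CR^{-2}(1+|z|)^{-2p},&|z|\le R,\\ CR^{-2p-2}(|z|/R)^{-3/2-2\lambda},&|z|>R.\end{cases}$$
The second bound holds throughout the strip. Integration along these lines gives
$$\int|U|\le CR_0^{-2},\qquad\int|zU|^2\le CR^{-4}+CR^{-4p-1}/\lambda\le CR_0^{-4}.$$

Let $u$ be the inverse Fourier transform of $U$. It is real and even. Moving the contour to $\operatorname{Im}z=\pm2$ gives $|u(x)|\le CR_0^{-2}e^{-|x|}$. Moving it to $\operatorname{Im}z=\pm1/2$ and using Plancherel's identity shows that $u$ is absolutely continuous with $\int u'(x)^2e^{|x|}dx\le CR_0^{-4}$. Also $\int u=U(0)=0$.

Thus $f_\lambda=f_*+u$ is an even density for large $R_0$. As $R_0\to\infty$, the ratio $f_\lambda/f_*$ tends to one uniformly in $x$ and $\lambda$, and the variance and Fisher information of $f_\lambda$ tend to those of $f_*$ uniformly in $\lambda$. We fix $R_0$ large enough.

The function $1/\Phi$ is analytic in the strip. For $|z|\le1$ it equals $1+O(|z|^2)$. For $|z|\ge1$,
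$$|1/\Phi(z)|\le CR^{2\beta}|z|^{3/2+2\lambda}\le C\lambda^{-1/2}|z|^{3/2+2\lambda}.$$
So the product $\prod_{i\ge0}1/\Phi(\varrho^iz)$ converges locally uniformly. If $|z|\le e^{\ell j}$, each factor with $i<j$ is bounded by $C\lambda^{-1/2}e^{(3/2+2\lambda)\ell(j-i)}$, and the remaining factors have a bounded product. This gives (5.1). □

Let $h_0$ be the convolution of the standard normal density with the uniform density on $[-\pi,\pi]$, and let $h_k(x)=h_0(x)\cos kx$. For every bounded measurable $2\pi$-periodic function $r$,
$$\int h_0(x)r(x)\,dx=\frac1{2\pi}\int_{-\pi}^\pi r(x)\,dx.\tag{5.2}$$

**Lemma 5.2.** *There are constants $\eta>0$ and $C_0$, and positive weights $V_k=V_k(\lambda)$ satisfying*
$$\sum_{1\le k\le e^{\ell m}}V_k\le\exp(H_\lambda(m)+C_0m)\qquad\text{for all integers }m\ge\log(1/\lambda),\tag{5.3}$$
*with the following property. If $\theta$ is a real sequence with $|\theta|_V=\sum_{k\ge1}V_k|\theta_k|\le\eta$, then*
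$$g_{\lambda,\theta}=g_\lambda+\sum_{k\ge1}\theta_kh_k$$
*is the stationary density for an innovation density $f_{\lambda,\theta}\in\mathcal F$, and*
$$|f_{\lambda,\theta}/f_\lambda-1|\le C|\theta|_V\le1/2.\tag{5.4}$$

*Proof.* The norm $\|v\|_e=\int e^{|x|}|v(x)|\,dx$ is submultiplicative under convolution. Let $v_k$ be the inverse Fourier transform of $\varphi_{h_k}/\varphi_{g_\lambda}$, and put $V_k=\|v_k\|_e$.

In the strip we have $|\varphi_{h_0}(z)|\le C\exp(-(\operatorname{Re}z)^2/2)$. Moving the contour to $\operatorname{Im}z=\pm2$ and using symmetry, we obtain
$$|v_k(x)|\le Ce^{-2|x|}\int e^{-y^2/2}\,|1/\varphi_{g_\lambda}(k+y+2\mathrm i)|\,dy.$$
Let $k\le e^{\ell m}$ and $m\ge\log(1/\lambda)$. For $|y|\le e^{\ell m}$ we apply (5.1) with some $j\le m+C$ and get the bound $\exp(H_\lambda(m)+Cm)$. For $|y|>e^{\ell m}$, (5.1) gives the bound $\exp(C\log^2(2+|y|))$, which is integrable against $e^{-y^2/2}$. This proves (5.3). The $v_k$ are real and even, integrate to zero by (5.2), and satisfy $g_\lambda*v_k=h_k$.

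Let $v=\sum_k\theta_kv_k$ and $\bar v(x)=v(x/\varrho)/\varrho$. Then $\|\bar v\|_e\le\|v\|_e\le|\theta|_V$. For $\eta\le1/2$, the Neumann series
$$s=(v-\bar v)*\sum_{j\ge0}(-\bar v)^{*j}$$
defines an even function with integral zero. It satisfies $\|s\|_e\le4|\theta|_V$ and
$$1+\varphi_s(t)=\frac{1+\varphi_v(t)}{1+\varphi_v(\varrho t)}.$$

Put $f_{\lambda,\theta}=f_\lambda+f_\lambda*s$. From $f_\lambda(x-y)\le Ce^{|y|}f_\lambda(x)$ and Minkowski's inequality we get
$$|f_\lambda*s|\le C\|s\|_ef_\lambda,\qquad\int(f_\lambda'*s)^2/f_\lambda\le C\|s\|_e^2.$$
For small $\eta$, this gives (5.4) and $f_{\lambda,\theta}\in\mathcal F$. Finally, the factors $1+\varphi_s(\varrho^jt)$ in (1.1) telescope, and $\varphi_v(0)=0$. The stationary density therefore has Fourier transform $\varphi_{g_\lambda}(1+\varphi_v)$ and equals $g_{\lambda,\theta}$. □

By (5.4), Lemma 4.1 applies to all $f_{\lambda,\theta}$ with the same $B$. In particular $h_0\le Cg_{\lambda,\theta}$. Suppose two sequences $\theta,\theta'$ as in Lemma 5.2 differ in finitely many places. Then the $\chi^2$-bound and (5.2) give
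$$D(g_{\lambda,\theta}\|g_{\lambda,\theta'})\le C\sum_k(\theta_k-\theta_k')^2.\tag{5.5}$$

The last lemma is a Fano inequality of the type used in [6].

**Lemma 5.3.** *Let $\omega=(\omega_k)$ be independent uniform signs indexed by a set of $N$ positive integers. Let $Y$ be a random element on the same probability space, and let $\tilde h$ be an $L_1$-valued function of $Y$. Then, with an absolute constant $C$,*
$$P\Big(\Big\|\tilde h-\sum_k\omega_kh_k\Big\|_1\le\frac{\sqrt N}8\Big)\le C\,\frac{1+I(\omega;Y)}N.$$

*Proof.* Fix $u\in L_1$ and put $F(\omega)=\|u-\sum_k\omega_kh_k\|_1$. By symmetry, Khintchine's inequality and (5.2),
$$EF\ge E\Big\|\sum_k\omega_kh_k\Big\|_1\ge\frac1{2\pi}\int_{-\pi}^\pi\frac{\sum_k\cos^2kx}{\sqrt{3N}}\,dx\ge\frac{\sqrt N}4.$$
The function $F$ is convex on $\mathbb R^N$, and it is 1-Lipschitz by (5.2). For such functions Talagrand's inequality ([10], Chapter 4) states that $P(|F-\operatorname{med}F|\ge t)\le4e^{-t^2/16}$. Hence $P(F\le\sqrt N/8)\le e^{-cN}$, uniformly in $u$, once $N$ exceeds an absolute constant. For smaller $N$ the lemma is trivial.

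The event in the lemma thus has probability at most $e^{-cN}$ under the product of the laws of $\omega$ and $Y$. If $P_0$ is its probability under the joint law, the data processing inequality gives $cNP_0\le I(\omega;Y)+\log2$. □

## 6. Proof of Theorem 2.1

*Upper bound.* Let $\xi_k=\|\hat\varphi-\varphi_g\|_{(k)}$ and $\zeta_k=\|\tilde\varphi_k-\varphi_g\|_{(k)}$. The biases of $\hat\varphi(t)$ and $\hat\varphi'(t)$ are at most $E|X_0|\mathbf 1[|X_0|>\sqrt n]\le Cn^{-1/2}$. Lemma 3.5 therefore gives
$$E\xi_k^4\le Cn^{-2}.\tag{6.1}$$

Let $k\ge2$ and $k^{11}\le\nu$. We show that $\Delta_k=\sum_{j=0}^{d_k}\|\hat\psi_j-\psi_j\|_{(k)}$ satisfies
$$E\Delta_k^2\le Ck^3/\nu.\tag{6.2}$$
Define $\bar\psi_j$ like $\hat\psi_j$, but with $\varrho$ and $\varepsilon_i$ in place of $\hat\varrho$ and $\hat\varepsilon_i$. Then $E\|\bar\psi_j-\psi_j\|_{(k)}^2\le C/\nu$, by independence for $j<d$ and by Lemma 3.5 for $j=d$.

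The differences $|\hat\varrho^j\hat\varepsilon_i-\varrho^j\varepsilon_i|$ and $|\hat\varrho^dX_i-\varrho^dX_i|$ are at most $C|\hat\varrho-\varrho|(|X_i|+|X_{i-1}|)$. In view of
$$|e^{\mathrm itx}-e^{\mathrm ity}|+|xe^{\mathrm itx}-ye^{\mathrm ity}|\le|x-y|(1+|t|+|ty|),$$
it follows that
$$\|\hat\psi_j-\bar\psi_j\|_{(k)}\le Ck|\hat\varrho-\varrho|(1+V),\qquad V=\frac1{\nu-1}\sum_{i=1}^{\nu-1}X_i^2.$$
We have $V|\hat\varrho-\varrho|\le|Z|$, where $Z=(\nu-1)^{-1}\sum_{i=2}^\nu X_{i-1}\varepsilon_i$ satisfies $EZ^2\le C/\nu$. The joint density of $X_1,\dots,X_{\nu-1}$ is bounded by $J^{(\nu-1)/2}$. The formula for the volume of a ball gives $P(V<s)\le(2\pi eJs)^{(\nu-1)/2}=2^{1-\nu}$ for $s=1/(8\pi eJ)$. Hence
$$|\hat\varrho-\varrho|(1+V)\le(1+1/s)|Z|+\mathbf 1[V<s]$$
has second moment at most $C/\nu$. Since $(d_k+1)^2\le Ck$, we obtain (6.2).

Next we verify, for $k>N$, the inequality
$$\|u_k-\varphi_g\|_{(k)}^2\le4\min\{\zeta_k,\tau_k\}^2+4\xi_k^4/\tau_k^2.\tag{6.3}$$
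If $\hat\varphi$ is chosen, the error is $\xi_k$ and $\xi_k+\zeta_k>\tau_k$. Then either $\xi_k>\tau_k/2$ or $\xi_k\le\min\{\zeta_k,\tau_k\}$. If $\tilde\varphi_k$ is chosen, the error is $\zeta_k\le\tau_k+\xi_k$. Then either $\zeta_k\le2\tau_k$ or $\zeta_k\le2\xi_k^2/\tau_k$. In each case (6.3) holds.

If $k^{11}\le\nu$, then Lemma 3.3, (6.2) and Markov's inequality yield
$$E\min\{\zeta_k,\tau_k\}^2\le(k+1)^AW_kE\Delta_k^2+\tau_k^2P(\Delta_k>k^{-2})\le\frac{C(k+1)^{A+3}W_k}\nu+\frac C{nk^2}.$$
If $k^{11}>\nu$, then $\zeta_k^2=\|\varphi_g\|_{(k)}^2\le(k+1)^{A+11}W_k/\max\{\nu,1\}$. In both cases,
$$nE\min\{\zeta_k,\tau_k\}^2\le Cq(k+1)^{A+11}W_k+Ck^{-2}.$$

Take $S$ as in Lemma 3.4 with $B=A+13$. For $k\notin S$ the last bound is at most $Ck^{-2}$. For $k\in S$ we bound the minimum by $\tau_k$, and (3.2) gives
$$n\sum_{k\in S,\,k>N}\tau_k^2\le C\sum_{i\ge0}2^{3(i+1)/2}\frac{N^3}{(2^iN)^2}\le CN.$$
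By (6.1) we also have
$$n\sum_{k=0}^NE\xi_k^2+n\sum_{k>N}\frac{E\xi_k^4}{\tau_k^2}\le CN+C\sum_{k>N}(N/k)^{3/2}\le CN.$$
Since $\sum_k\chi(t-k)=1$, Lemma 3.1 and (6.3) now give
$$E\|\hat g_{n,\nu}-g\|_1^2\le CN/n\le C\Lambda(q)^2/n.$$

*Lower bound.* Take $\varrho=a$. Since $\mathcal E_{n,0}\subset\mathcal E_{n,1}$, we may assume $\nu\ge1$. Suppose first that $q\ge q_0$ for a large constant $q_0$. Put
$$M=\Big(\frac{2\log q}{3\ell}\Big)^{1/2},\qquad m=\Big\lfloor M-\frac{\log M+2\ell+2C_0+1}{3\ell}\Big\rfloor,\qquad\lambda=\frac1m.$$
From now on let $N=\lfloor e^{\ell m}\rfloor$, so that $N\ge c\Lambda(q)^2$. For large $q_0$,
$$2H_\lambda(m)+2C_0m=\tfrac32\ell m^2+m\log m+(2\ell+2C_0)m\le\log q-M+C\log^2M\le\log q.$$
Thus (5.3) gives $\sum_{k\le N}V_k\le\sqrt q$.

Let $\omega_1,\dots,\omega_N$ be independent uniform signs, and let $\delta=c_0n^{-1/2}$ with $0<c_0\le\eta$. Put $\theta_k=\delta\omega_k$ for $k\le N$ and $\theta_k=0$ otherwise. Then $|\theta|_V\le c_0\nu^{-1/2}\le\eta$. By (5.4) and (5.5),
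$$D(f_{\lambda,\theta}\|f_\lambda)\le C/\nu,\qquad D(g_{\lambda,\theta}\|g_\lambda)\le Cc_0^2N/n.\tag{6.4}$$

Given $\omega$, generate the process with innovation density $f_{\lambda,\theta}$. Let $Y'=(X_1,\dots,X_\nu)$, let $Y''$ be the shuffled version of the other observations, and put $Y=(Y',Y'')$. Every estimator in $\mathcal E_{n,\nu}$ is a function of $Y$.

As a reference measure, take the law of $Y'$ under $f_\lambda$ times the law of $n-\nu$ independent variables with density $g_\lambda$. For fixed $\omega$, the divergence of the law of $Y$ from this measure is
$$I(Y';Y'')+D(Q_{n-\nu}\|G^{n-\nu})+(\nu-1)D(f_{\lambda,\theta}\|f_\lambda)+(n-\nu+1)D(g_{\lambda,\theta}\|g_\lambda),$$
where the first two terms are computed under $f_{\lambda,\theta}$. By the Markov property, $I(Y';Y'')\le I(X_\nu;X_{\nu+1})$. The information $I(\omega;Y)$ is at most the average divergence from any fixed measure. So Lemma 4.1 and (6.4) give
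$$I(\omega;Y)\le C+Cc_0^2N.$$

Apply Lemma 5.3 with $\tilde h=(\hat g-g_\lambda)/\delta$. For small $c_0$ and large $q_0$, the probability there is at most $1/2$. The Bayes risk of $\hat g$ is then at least
$$\delta\sqrt N/16\ge cn^{-1/2}\Lambda(q).$$

For $q<q_0$ the factor $\Lambda(q)$ is bounded. Take $\lambda=1/4$ and compare $\theta=0$ with $\theta=(c_0n^{-1/2},0,0,\dots)$. By (5.4) and (5.5), the divergence between the laws of the fully ordered samples is at most $Cc_0^2$. The stationary densities are at distance $c_0n^{-1/2}\|h_1\|_1$. For small $c_0$, Pinsker's inequality and Le Cam's two-point bound give a risk of at least $cn^{-1/2}$. □

## 7. Proof of Theorem 2.2

Take $a=b=\varrho$. Choose $\gamma_1\in(\gamma,1)$ and $\lambda\in(0,1/4]$ with $\gamma_1^2(1+4\lambda/3)<1$. Let
$$m_n=\lfloor\gamma_1(2\log n/(3\ell))^{1/2}\rfloor,\qquad N(n)=\lfloor e^{\ell m_n}\rfloor.$$
Then
$$H_\lambda(m_n)+C_0m_n\le\tfrac12\gamma_1^2(1+4\lambda/3)\log n+O(\sqrt{\log n}),$$
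and (5.3) shows that $n^{-1/2}\sum_{k\le N(n)}V_k\to0$. We can therefore choose $n_1<n_2<\cdots$ such that $N_j=N(n_j)$ and $\delta_j=(n_j\log n_j)^{-1/2}$ satisfy
$$N_j\ge2N_{j-1},\qquad\sum_{j\ge1}\delta_j\sum_{k\le N_j}V_k\le\eta,$$
where $N_0=0$. Let $\omega_1,\omega_2,\dots$ be independent uniform signs, and put $\theta_k=\delta_j\omega_k$ for $N_{j-1}<k\le N_j$. By Lemma 5.2, each sign sequence defines a density $f_{\lambda,\theta}\in\mathcal F$ that does not depend on the sample size.

Fix $j$ and condition on the signs outside the $j$-th group. Let $\theta'$ be obtained from $\theta$ by setting this group to zero. As reference measure, use the law of $n_j$ independent variables with density $g_{\lambda,\theta'}$. By Lemma 4.1 and (5.5), the information that the shuffled sample carries about the $j$-th group is at most $C+Cn_j\delta_j^2N_j$. The group has at least $N_j/2$ members. Lemma 5.3 and averaging over the other signs give
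$$E_\omega P_{\varrho,f_{\lambda,\theta}}\big(\|\hat g_{n_j}-g_{\lambda,\theta}\|_1\le\delta_j\sqrt{N_j}/16\big)\le\frac C{N_j}+\frac C{\log n_j}\to0.$$
By Fatou's lemma, the inner probability has lower limit zero for almost every $\omega$. Fix such an $\omega$. The assertion follows from $\gamma_1>\gamma$ and
$$n_j^{1/2}\delta_j\sqrt{N_j}\ge c(\log n_j)^{-1/2}\exp\Big(\gamma_1\sqrt{\tfrac16\ell\log n_j}\Big).\qquad\square$$

## 8. Proof of Theorem 2.3

*Upper bound.* Apply Lemma 3.3 and (3.3) with $q=n$ and $B=A+2$. There is a positive integer $N\le C\bar\Lambda(n)^2$ such that $\|\varphi_g\|_{(k)}^2\le1/(nk^2)$ for all $k>N$ and all $(\varrho,f)\in\Theta$. Define $K$ by $\varphi_K(t)=\sum_{|k|\le N}\chi(t-k)$. This kernel is integrable by Lemma 3.1. The same lemma and the second moment bound of Lemma 3.5 give $E\|\hat g_K-g\|_1^2\le CN/n$.

*Lower bound.* Take $\varrho=a$ and $f_*$ as in Section 5. We first make $\varphi_g$ large at one prescribed frequency. Let $m\ge1$ be an integer and $1\le t_0\le e^{\ell m}$. Put $t_j=\varrho^jt_0$ and
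$$r(x)=\frac{c_0}{\sqrt m}\sum_{j\ge0:\,t_j\ge1}\frac{\cos t_jx}{t_j},\qquad f=\frac{f_*(1+r)}{\int f_*(1+r)}.$$
We have $|r|\le Cc_0$. The sum has at most $m+1$ terms, and its frequencies are at least $1/\varrho-1$ apart. Since $0<\varphi_*(t)\le(1+t^2)^{-1}$,
$$\int f_*(r')^2\le\frac{c_0^2}{2m}\sum_{i,j:\,t_i,t_j\ge1}\varphi_*(t_i-t_j)\le Cc_0^2.$$
Thus, for a small constant $c_0$, we have $f\in\mathcal F$ and $\int f_*(1+r)\le2$.

Positivity of $\varphi_*$ gives $\varphi_f(t_j)\ge c_0/(4\sqrt m\,t_j)$ if $t_j\ge1$. For $|t|\le1$ we have $\varphi_f(t)\ge\max\{\varphi_*(1)/2,\,1-\sigma^2t^2/2\}$, so the other factors of (1.1) have product at least $c$. Hence
$$\varphi_g(t_0)^2\ge\exp(-\ell m^2-m\log m-Cm).$$

Let $M=(\ell^{-1}\log n)^{1/2}$, $m=\lfloor M-(\log M)/(2\ell)-C_1\rfloor$ and $T=e^{\ell m}$, with a large constant $C_1$. Then $T\asymp\bar\Lambda(n)^2$, and the last display gives $\varphi_g(t_0)\ge Tn^{-1/2}$ for large $n$.

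Suppose that $|\varphi_K(t_0)|\le1/2$ for some $t_0\in[1,T]$. For the corresponding $f$,
$$E\|\hat g_K-g\|_1\ge\|K*g-g\|_1\ge|1-\varphi_K(t_0)|\,\varphi_g(t_0)\ge Tn^{-1/2}/2,$$
which is more than required.

It remains to treat kernels with $|\varphi_K|>1/2$ on $[1,T]$. Let $f$ be the convolution of $f_*$ with the uniform density on $[-\pi/s,\pi/s]$, where the constant $s\ge1$ is so large that $f\in\mathcal F$. Modulo $2\pi$, the variable $sX_i$ is then uniform given the past. Hence the $sX_i$ are independent and uniform modulo $2\pi$.

Put $N=\lfloor T/s\rfloor$. Since the Fejér kernel is nonnegative with mean one, the map
$$\Pi h(x)=\sum_{|k|\le N}(1-|k|/N)\varphi_h(sk)e^{-\mathrm ikx}$$
is a contraction from $L_1(\mathbb R)$ to $L_1([-\pi,\pi],dx/2\pi)$. We have
$$\Pi(\hat g_K-E\hat g_K)(x)=\frac1n\sum_{i=1}^n\bar K(x-sX_i),\qquad\bar K(x)=\sum_{0<|k|\le N}(1-|k|/N)\varphi_K(sk)e^{-\mathrm ikx}.$$
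For each $x$, the summands are real, i.i.d. and centered. Their variance $\tau^2$ does not depend on $x$ and is at least $cN$. Also $\bar K^2\le2N\tau^2$ by the Cauchy–Schwarz inequality.

For large $n$ we have $N\le n$. The average then has second moment $\tau^2/n$ and fourth moment at most $5\tau^4/n^2$. By Hölder's inequality its first absolute moment is at least $\tau/\sqrt{5n}$. Consequently
$$2E\|\hat g_K-g\|_1\ge E\|\hat g_K-E\hat g_K\|_1\ge c\sqrt{N/n}\ge cn^{-1/2}\bar\Lambda(n).\qquad\square$$

## References

[1] Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1** 19–42.

[2] Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* **13** 691–696.

[3] de Bernardini, D. F., Gallesco, C. and Popov, S. (2016). On uniform closeness of local times of Markov chains and i.i.d. sequences. arXiv:1610.02532.

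[4] Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3** 215–228.

[5] Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24** 508–539.

[6] Duchi, J. C. and Wainwright, M. J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

[7] Hall, P. and Hart, J. D. (1990). Convergence rates in density estimation for data from infinite-order moving average processes. *Probab. Theory Related Fields* **87** 253–274.

[8] Hall, P., Kerkyacharian, G. and Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.* **26** 922–942.

[9] Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

[10] Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society, Providence.

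[11] Schick, A. and Wefelmeyer, W. (2007). Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. *Ann. Statist.* **35** 815–843.

[12] Schick, A. and Wefelmeyer, W. (2008a). Convergence rates in weighted $L_1$ spaces of kernel density estimators for linear processes. *ALEA* **4** 117–129.

[13] Schick, A. and Wefelmeyer, W. (2008b). Root-$n$ consistency in weighted $L_1$-spaces for density estimators of invertible linear processes. *Stat. Inference Stoch. Process.* **11** 281–310.

[14] Schick, A. and Wefelmeyer, W. (2023). Efficient density estimation in an AR(1) model. *Electron. J. Stat.* **17** 2880–2911.

[15] Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* **2** 101–112.

[16] Tran, L. T. (1992). Kernel density estimation for linear processes. *Stochastic Process. Appl.* **41** 281–296.

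[17] Truquet, L. (2016). Root-$n$ consistent estimation of the marginal density in some time series models. arXiv:1610.09272.

[18] Wu, W. B. and Mielniczuk, J. (2002). Kernel density estimation for linear processes. *Ann. Statist.* **30** 1441–1459.
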